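# Divergence and sharp step sizes for the inertial viscosity subgradient extragradient algorithm on monotone games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The two-step inertial viscosity subgradient extragradient algorithm of Khonchaliew, Petrot and Suwannaprapa converges for pseudomonotone bifunctions. We study it for smooth bifunctions, convex in the second variable, when only the diagonal gradient is monotone, as is usual for Nash games. We construct one strictly monotone two-player game on $\mathbb R^2\times\mathbb R^2$ on which the algorithm, with contraction $h=\rho I$ and any admissible parameters, diverges from all sufficiently large symmetric starting points. The same game defeats any fixed number $j\ge2$ of proximal best responses with a common center and a constant step size. For $j=2$ this answers a recent question. For strongly monotone problems with Lipschitz constant $L$ and condition number $\kappa$, the convergence threshold for constant step sizes $\lambda\le 1/L$ is $\lambda L\asymp\kappa^{-1/(2j-1)}$. Consequently, the extragradient method for equilibrium problems, with its best constant step size, has worst-case linear rate $1-\Theta(\kappa^{-4/3})$. For merely monotone problems, $j=2$ and viscosity parameters $1/(k+2)$, the step sizes $k^{-a}$ give strong convergence if $1/4<a<1/2$, and can give divergence in $\ell^2$ if $0<a<1/4$.

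2010 *Mathematics Subject Classification.* 65K15, 47H05, 90C33, 91A10.

*Key words and phrases.* equilibrium problem, monotone game, Nikaidô–Isoda bifunction, subgradient extragradient method, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [2] asks for $x^*\in C$ such that

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is denoted by $EP(f,C)$. A principal application is the Nash game with costs $J_i$, which is described by the Nikaidô–Isoda bifunction [10]

$$f(x,y)=\sum_i\big[J_i(y_i,x_{-i})-J_i(x_i,x_{-i})\big].\tag{1.2}$$

The extragradient method for (1.1), studied by Flåm and Antipin [5] and Tran et al. [13], is

$$\begin{cases}y_k=\arg\min\{\lambda f(x_k,y)+\frac12\|y-x_k\|^2:y\in C\},\\ x_{k+1}=\arg\min\{\lambda f(y_k,y)+\frac12\|y-x_k\|^2:y\in C\}.\end{cases}\tag{1.3}$$

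For a game, it consists of two proximal best responses with the same center. Hieu [6] replaced $C$ in the second program by a half-space. In 2025, Khonchaliew et al. [7] combined this device with two inertial terms, a viscosity term and self-adaptive step sizes. They proved that the resulting Two-step IVSE Algorithm converges strongly for pseudomonotone bifunctions of Lipschitz type, under the usual convexity and semicontinuity assumptions.

The Nash–Cournot experiment in [7, Example 4.2] suggests an extension. As Example 4.1 below shows, its bifunction is in fact not pseudomonotone. For some parameter values, however, its diagonal gradient $F(x)=\nabla_2f(x,x)$ is strongly monotone. For (1.2), $F$ is the pseudo-gradient, and its monotonicity is the definition of a monotone game. Since $EP(f,C)$ depends only on $F$ and $C$, one may expect monotonicity of $F$ to suffice for the theorem of [7].

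Several results support this expectation. For variational inequalities, two fixed-point rounds approximate the proximal point step well enough, see Nemirovski [9]. For monotone games, Scutari et al. [11] solve a sequence of regularized games by inner best-response loops. In December 2026, it was shown in [4] that a proximal best response converges once a forward correction is added. That paper also analyzes two best responses with the same center, called $\mathsf{BR}^2$, under an additional linearization condition. It leaves open whether $\mathsf{BR}^2$ converges under monotonicity alone.

In the negative direction, Upadhyaya et al. [15, Example B.2] give a divergent extragradient iteration whose backward steps use a skew operator. That operator is not a subdifferential, so its resolvent is not a program of the form (1.3). Periodic orbits of continuous-time best-response dynamics are constructed in [3].

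In this paper, we show that the expected extension is false, and we find the order of the step sizes that repair it. For smooth bifunctions and $j\ge2$ programs per iteration, we prove the following.

- One strictly monotone game in $\mathbb R^4$ produces divergent runs for every $j$ and all step sizes bounded away from $0$ and $\infty$ (Theorem 3.1). This covers the algorithm of [7] and answers the question of [4] negatively.
- Under strong monotonicity, the threshold for constant step sizes $\lambda\le1/L$ is $\lambda L\asymp\kappa^{-1/(2j-1)}$ (Theorem 3.2). The best resulting rate of (1.3) is $1-\Theta(\kappa^{-4/3})$, whereas the projection extragradient method applied to $F$ attains $1-\Theta(\kappa^{-1})$, see [14].
- Under monotonicity, viscosity parameters $\alpha_k$ restore strong convergence when $\lambda_k^{2j}\ll\alpha_k\ll\lambda_k^2$. For power sequences in $\ell^2$, the exponent $2j$ is optimal (Theorem 3.3).

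Section 2 collects the tools. Section 3 contains the construction and the theorems. Section 4 treats the Nash–Cournot model and shows that divergence also occurs from open sets of starting points.

## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. All gradients are taken in the real sense. The metric projection and the normal cone are denoted by $P_C$ and $N_C$.

**Definition 2.1.** *Let $\gamma\ge0$. A mapping $F:H\to H$ is $\gamma$-monotone if*
$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2,\quad\forall x,y\in H.$$
*It is strictly monotone if the left side is positive whenever $x\ne y$.*

**Lemma 2.1.** [8] *Let $F$ be Lipschitz continuous and $\gamma$-monotone. A point $p\in C$ satisfies $\langle F(p),x-p\rangle\ge0$ for all $x\in C$ if and only if $\langle F(x),x-p\rangle\ge0$ for all $x\in C$. The set of such points is closed and convex, and it is a singleton if $\gamma>0$.*

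**Lemma 2.2.** [16] *Let $a_k\ge0$ and $a_{k+1}\le(1-\sigma_k)a_k+\sigma_kb_k$, where $\sigma_k\in(0,1)$, $\sum\sigma_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

## 3. Main results

We write $f\in\mathcal M(L,\gamma)$ if the following assumptions hold.

- (B1) For each $x\in H$, $f(x,x)=0$, and $f(x,\cdot)$ is convex and differentiable, with gradient $G(x,\cdot)$.
- (B2) $\|G(x,y)-G(x',y')\|\le L(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'\in H$.
- (B3) $F(x)=G(x,x)$ is $\gamma$-monotone.

**Remark 3.1.** By (B1), $EP(f,C)$ is the set described in Lemma 2.1. Integrating $G$ along segments shows that $f$ is continuous and that

$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\|y-z\|.\tag{3.1}$$

In finite dimension, $f$ therefore satisfies every assumption on the bifunction in [7], except possibly pseudomonotonicity.

Let $h:H\to H$ be a $\rho$-contraction, where $0\le\rho<1$, and let $j\ge2$ be an integer.

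---

**Algorithm: IVSE($j$)**

**Initialization.** Choose $\tau,\varsigma\in[0,1)$ and sequences $\beta_k\ge0$, $\epsilon_k\ge0$, $\alpha_k\in(0,1)$ with $\sup\beta_k<1$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\epsilon_k/\alpha_k\to0$. Pick $x_{-1},x_0,x_1\in H$.

**Step 1.** Choose $\theta_k\in[0,\tau]$ and $\delta_k\in[0,\varsigma]$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$ and $\delta_k\|x_{k-1}-x_{k-2}\|\le\epsilon_k$. Put
$$w_k=x_k+\theta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}).$$

**Step 2.** Choose $\lambda_k>0$ and put $y_k^0=w_k$. For $l=1,\dots,j-1$, compute
$$y_k^l=\arg\min\{\lambda_kf(y_k^{l-1},y)+\tfrac12\|y-w_k\|^2:y\in C\}.$$

**Step 3.** Put $y_k=y_k^{j-1}$, $n_k=w_k-\lambda_kG(y_k^{j-2},y_k)-y_k$ and $T_k=\{x\in H:\langle n_k,x-y_k\rangle\le0\}$.

**Step 4.** Compute
$$z_k=y_k^j=\arg\min\{\lambda_kf(y_k,y)+\tfrac12\|y-w_k\|^2:y\in T_k\}.$$

**Step 5.** Put $x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)(\beta_kw_k+(1-\beta_k)z_k)$.

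---

**Remark 3.2.** (i) The Two-step IVSE Algorithm is the case $j=2$, with some further restrictions on the parameters and with the rule
$$\lambda_{k+1}=\min\Big\{\lambda_k,\frac{\mu(\|w_k-y_k\|^2+\|z_k-y_k\|^2)}{2[f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)]}\Big\},\qquad\mu\in(0,1),$$
where $\lambda_{k+1}=\lambda_k$ if the denominator is not positive. By (3.1), this rule gives $\min\{\lambda_1,\mu/L\}\le\lambda_k\le\lambda_1$. In particular, the step size is constant if $\lambda_1L\le\mu$. The printed rule for $\delta_k$ in [7] omits the bound of Step 1 when $x_k=x_{k-2}$. The proof there uses that bound, so we always impose it.

(ii) We write **BR($j$)** for the plain method $w_k=x_k$, $x_{k+1}=z_k$, with $\lambda_k\equiv\lambda$. In this method, Step 4 may be carried out over either $T_k$ or $C$, and our statements cover both choices. Thus (1.3) is BR(2).

(iii) If $C=H$, then $n_k=0$ and $T_k=H$.

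The first lemma reads an iteration as an inexact proximal step, in the spirit of [9, 12]. We omit the index $k$.

**Lemma 3.1.** *Let $f\in\mathcal M(L,\gamma)$ and $s=\lambda L$. Then*
$$\|y^{l+1}-y^l\|\le s\|y^l-y^{l-1}\|,\quad1\le l<j.\tag{3.2}$$
*If $s\le1/4$, then $\|w-y^1\|\le2\|w-y\|$ and $\|y-z\|\le\frac12\|w-y\|$, and every $p\in EP(f,C)$ satisfies*
$$\|z-p\|^2\le\|w-p\|^2-\tfrac14\|w-y\|^2-(2\lambda\gamma-8s^{2j})\|y-p\|^2.\tag{3.3}$$
*If Step 4 is carried out over $C$, the same statements hold with $y$ replaced by $z$ in (3.3).*

*Proof.* See the Appendix. □

We now construct the games. For $(a,b)\in\mathbb C^2$, let
$$\varphi(a,b)=\frac12\Big(\frac{|a|^4+|b|^4}2\Big)^{1/2}.$$
This function is half the square of a norm, so it is convex. It is smooth away from the origin and homogeneous of degree two, so its gradient is Lipschitz continuous.

Let $0<\nu\le1/2$ and $\nu^2\le\omega\le1$, and put $\zeta=e^{i\pi/4}$ and $\xi=1-\nu\zeta$. There are two players, each with strategy space $\mathbb C$. A player who plays $y$ against $u$ pays

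$$J(y,u)=\varphi(y-\xi u,\,u-\xi y)+\frac{\nu^2}2(|y|^2+|u|^2)+\omega\langle iu,y\rangle.\tag{3.4}$$

The first two terms are a convex cost common to both players. The last term is zero-sum.

Let $f_{\nu,\omega}$ be the bifunction (1.2) of this game, and let $g(u,y)=\nabla_yJ(y,u)$. Then
$$G(x,y)=(g(x_2,y_1),g(x_1,y_2)),\qquad F(x)=\nabla\Phi(x)+\nu^2x+\omega(ix_2,ix_1),$$
where $\Phi(x)=\varphi(x_1-\xi x_2,x_2-\xi x_1)$ is convex and the last term is skew. Hence $f_{\nu,\omega}\in\mathcal M(L_0,\nu^2)$ for an absolute constant $L_0\ge1$, and the unique equilibrium is $0$.

We call a profile $(w,w)$ *symmetric* and identify it with $w\in\mathbb C$. If $C=H$ and the center is symmetric, then all the points $y^l$ are symmetric. They are determined by

$$y^0=w,\qquad y^l+\lambda g(y^{l-1},y^l)=w.\tag{3.5}$$

Since $g(cu,cy)=cg(u,y)$ for every $c\in\mathbb C$, we have $z=mw$ for a complex number $m$ independent of $w$.

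The idea behind (3.4) is as follows. On symmetric profiles, $F$ is almost a slow rotation. Each player's own Hessian has unequal eigenvalues, with axes at $45^\circ$ to the radius, and it deflects the best response outward. This deflection is of first order in $\omega$, whereas the damping produced by the extragradient step is of second order.

**Lemma 3.2.** *Given $j$ and $\Lambda>0$, there are $c_0,M_0>0$ such that, for all $\lambda\in(0,\Lambda]$ and all $\nu,\omega$ as above,*
$$\operatorname{Re}m\ge1+(c_0-M_0\eta)\lambda^{j+1}\omega-M_0(\lambda\nu^2+\lambda^2\omega^2),\tag{3.6}$$
*where $\eta=\min\{1,\nu+\omega+\lambda\omega/\nu\}$. Moreover, $|y^l-w|\le M_0\lambda\omega|w|$ for $l\le j$.*

*Proof.* The implied constants depend only on $j$ and $\Lambda$. We first expand $g$. We have
$$\nabla_a\varphi(a,b)=\frac{|a|^2a}{\sqrt{2(|a|^4+|b|^4)}},$$
and similarly for $\nabla_b\varphi$. For $v\ne0$, put $D_vd=d+2\langle v,d\rangle v/|v|^2$. If $|d|\le|v|/2$, Taylor's formula gives, at the point $(v+d,v-d)$,

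$$\nabla_a\varphi=\tfrac12(v+D_vd)+O(|d|^2/|v|),\qquad\nabla_b\varphi=\tfrac12(v-D_vd)+O(|d|^2/|v|).\tag{3.7}$$

With $v=\nu\zeta u$, differentiation of (3.4) gives
$$g(u,u+d)=(\nabla_a\varphi-\bar\xi\,\nabla_b\varphi)(v+d,v-\xi d)+\nu^2(u+d)+i\omega u.$$
In particular, $g(u,u)=Nu$, where $N=\frac32\nu^2+i\omega=O(\omega)$.

Put $E(u,d)=g(u,u+d)-Nu$ and $D=D_\zeta$. We claim that

$$E(u,d)=Dd+O\big(\min\{1,\nu+|u-1|+|d|/\nu\}\,|d|\big).\tag{3.8}$$

Since $g$ is Lipschitz continuous, $E(u,d)=O(|d|)$. It is therefore enough to consider $|u-1|\le1/2$ and $|d|\le\nu/4$. Replacing $v-\xi d$ by $v-d$ causes an error $O(\nu|d|)$. Then (3.7) gives
$$E(u,d)=\tfrac12(1+\bar\xi)D_vd+O(\nu|d|+|d|^2/\nu).$$
As $\bar\xi=1+O(\nu)$ and $D_v=D+O(|u-1|)$, the claim follows.

Now take $w=1$, and put $d_l=y^l-y^{l-1}$ and $E_l=E(y^{l-1},d_l)$. Equation (3.5) becomes

$$y^l+\lambda Ny^{l-1}+\lambda E_l=1.\tag{3.9}$$

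For $l=1$ it reads $d_1+\lambda E_1=-\lambda N$. Convexity gives $\langle E_1,d_1\rangle\ge0$, so $|d_1|\le\lambda|N|$. By (3.2), $d_l=O(\lambda^l\omega)$ and $y^l=1+O(\lambda\omega)$, which proves the last assertion. By (3.8),
$$E_l=Dd_l+O(\eta\lambda^l\omega).$$

Subtracting consecutive equations (3.9) and using $|N|=O(\eta)$, we obtain
$$(I+\lambda D)d_1=-\lambda N+O(\eta\lambda^2\omega),\qquad(I+\lambda D)d_{l+1}=\lambda Dd_l+O(\eta\lambda^{l+1}\omega).$$
The real-linear operator $K=\lambda D(I+\lambda D)^{-1}$ has norm at most $3\lambda$. Induction therefore gives
$$\lambda Dd_l=-K^l(\lambda N)+O(\eta\lambda^{l+1}\omega).$$
Substituting this into (3.9) with $l=j$, we get
$$m=1-\lambda N+K^j(\lambda N)+O(\eta\lambda^{j+1}\omega+\lambda^2\omega^2).$$

The operator $D$ has the eigenvectors $\zeta$ and $i\zeta$, with eigenvalues $3$ and $1$. Hence
$$\operatorname{Re}K^j(i)=\frac12\Big[\Big(\frac{3\lambda}{1+3\lambda}\Big)^j-\Big(\frac\lambda{1+\lambda}\Big)^j\Big]\ge c_0\lambda^j,\qquad0<\lambda\le\Lambda,$$
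for some $c_0>0$. Taking real parts in the formula for $m$ proves (3.6). □

The next lemma shows that inertia, relaxation and viscosity cannot cancel an outward drift.

**Lemma 3.3.** *Let $C=H=\mathbb C^2$ and $h=\rho I$. Suppose that, for all step sizes in use, symmetric $w$ give symmetric $z$, and that*
$$\operatorname{Re}(z/w)\ge1+\psi(|w|)\quad\text{for }|w|\ge R>0,$$
*where $\psi$ is positive and continuous. Then IVSE($j$) and BR($j$) satisfy $\|x_k\|\to\infty$ whenever the starting points are symmetric and $\|x_1\|$ is sufficiently large.*

*Proof.* For BR($j$), read $\alpha_k=\beta_k=\epsilon_k=0$. All iterates are symmetric, and $|w_k-x_k|\le2\epsilon_k$. Put $r_k=|w_k|$ and $b=1-\sup\beta_k$. If $r_k\ge R$, taking the real part of $x_{k+1}/w_k$ gives
$$r_{k+1}\ge(1-\alpha_k)(1+b\psi(r_k))r_k-2\epsilon_{k+1}.$$
Since $\alpha_k,\epsilon_k\to0$, for each $M\ge R$ there are $k_M$ and $e_M>0$, independent of the starting points, such that for $k\ge k_M$,
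$$R\le r_k\le2M\ \Rightarrow\ r_{k+1}\ge r_k+e_M,\qquad\quad r_k\ge2M\ \Rightarrow\ r_{k+1}\ge M.$$
As $\alpha_k<1$, a sufficiently large $\|x_1\|$ ensures that $r_k\ge R$ for $k\le k_R$. The two implications with $M=R$ extend this bound to all $k$. For arbitrary $M$, they then give $r_k\ge M$ eventually. □

We can now present the counterexample.

**Theorem 3.1.** *There is a two-player game on $H=\mathbb R^2\times\mathbb R^2$, with strictly monotone pseudo-gradient and unique equilibrium $0$, whose bifunction $f_*$ belongs to $\mathcal M(L_*,0)$ for some $L_*$ and has the following properties for every $j\ge2$.*

*(i) Let $C=H$, $h=\rho I$ and $0<\lambda_*\le\Lambda$, and fix the parameters in the initialization. Every run of IVSE($j$) or BR($j$) with $\lambda_k\in[\lambda_*,\Lambda]$, symmetric starting points and $\|x_1\|$ sufficiently large satisfies $\|x_k\|\to\infty$. This includes the Two-step IVSE Algorithm with its self-adaptive step sizes.*

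*(ii) Let $C=X\times X$, where $X\subset\mathbb R^2$ is closed and convex, possibly compact, and $0\in\operatorname{int}X$. If $0<\lambda L_*\le1/4$, then BR($j$) does not converge to the equilibrium from any nonzero symmetric starting point.*

*Proof.* For $0<t\le1/2$, let $J_t$ be the cost (3.4) with $\nu=t^2$ and $\omega=t^3$. We let $t$ vary slowly with the scale. For a small absolute constant $c\in(0,1]$, define
$$t(x)=\tfrac12(1+c^2\log^2\|x\|)^{-1/6},\qquad J_*(x)=J_{t(x)}(x),\qquad x\in\mathbb C^2\setminus\{0\},$$
and $J_*(0)=0$. The players pay $J_*(x_1,x_2)$ and $J_*(x_2,x_1)$. Direct differentiation gives

$$\|x\|\,\|\nabla t(x)\|+\|x\|^2\|\nabla^2t(x)\|=O(c\,t(x)^4).\tag{3.10}$$

The linear map inside $\varphi$ in (3.4) is invertible and polynomial in $t$, and $\nabla^2\varphi$ is bounded. Hence $J_t(x)$ is smooth in $(t,x)$ for $x\ne0$, and, uniformly in $t$,
$$|\partial_tJ_t(x)|+|\partial_t^2J_t(x)|=O(\|x\|^2),\qquad\|\nabla\partial_tJ_t(x)\|=O(\|x\|).$$
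By the chain rule, at $t=t(x)$,

$$\nabla J_*(x)=(\nabla J_t)(x)+O(ct^4\|x\|),\qquad\nabla^2J_*(x)=(\nabla^2J_t)(x)+O(ct^4).\tag{3.11}$$

All constants so far are absolute.

For the game $J_t$, each player's own Hessian and the symmetric part of the Jacobian of $F$ are at least $t^4I$. Note that $t(x_1,x_2)=t(x_2,x_1)$. By (3.11), we can fix $c$ so that the corresponding matrices for $J_*$ are at least $\frac12t(x)^4I$. Moreover, $\nabla^2J_*$ is bounded and $\nabla J_*(x)=O(\|x\|)$. Integration along segments shows that $f_*\in\mathcal M(L_*,0)$, and that its diagonal gradient is strictly monotone and vanishes at $0$.

Now fix $j$ and $\lambda\in[\lambda_*,\Lambda]$, and allow the constants to depend on $j$ and $\Lambda$. Let $w\ne0$ be such that $t=t(w,w)$ is small. Let $y^l$ and $y_*^l$ solve (3.5) for $J_t$ and $J_*$, with partial gradients $g_t$ and $g_*$, respectively.

By Lemma 3.2, $|y^l-w|\le|w|/2$. Thus (3.10) gives $t(y^l,y^{l-1})=t+O(t^4)$. Together with (3.11) and the bound on $\nabla\partial_tJ_t$, this yields
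$$g_*(y^{l-1},y^l)-g_t(y^{l-1},y^l)=O(t^4|w|).$$
The map $y\mapsto y+\lambda g_*(u,y)$ is $1$-monotone, so
$$|y_*^l-y^l|\le|y^l+\lambda g_*(y_*^{l-1},y^l)-w|\le\Lambda L_*|y_*^{l-1}-y^{l-1}|+O(t^4|w|).$$
Hence $z=y_*^j=mw+O(t^4|w|)$. In (3.6) we have $\eta=O(t)$, and therefore

$$\operatorname{Re}(z/w)\ge1+c_0\lambda_*^{j+1}t^3-O(t^4)\ge1+\tfrac12c_0\lambda_*^{j+1}t(w,w)^3.\tag{3.12}$$

This holds whenever $|w|$ is sufficiently large or sufficiently small, because $t(w,w)\to0$ in both limits. Lemma 3.3 and Remark 3.2(i) now prove (i).

For (ii), the iterates remain symmetric because each program is symmetric and has a unique solution. They never reach $0$. Indeed, suppose that $z=0$. This is an interior point of the feasible set of Step 4, so $w=\lambda G(y,0)$, and $\|w\|\le\frac14\|y\|$. Lemma 3.1 gives $\|y\|\le\frac12\|w-y\|$, so $\|y\|\le\|w\|$. Hence $w=0$.

Near the origin the constraints are inactive. There, (3.12) gives $\|x_{k+1}\|>\|x_k\|>0$, which excludes convergence to $0$. □

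For the sharp bounds, we tune the game to a reference step size $\ell\in(0,1]$. Take $c_0,M_0$ from Lemma 3.2 with $\Lambda=1$. Fix $t\in(0,1/2]$, depending only on $j$, with $10M_0t\le c_0$ and $4M_0t\le1$. Put

$$\nu=t^2\ell^{\,j-1/2},\qquad\omega=t^3\ell^{\,j-1}.\tag{3.13}$$

If $\ell\le\lambda\le1$, then $\lambda\nu^2+\lambda^2\omega^2\le2t\lambda^{j+1}\omega$. If also $\lambda\le\sqrt\ell$, then $\eta\le3t$. Thus (3.6) yields

$$\operatorname{Re}m-1\ge\begin{cases}\frac12c_0\lambda^{j+1}\omega,&\ell\le\lambda\le\sqrt\ell,\\[2pt]-2M_0\lambda^{j+1}\omega\ \ (\ge-\frac12),&\ell\le\lambda\le1.\end{cases}\tag{3.14}$$

**Theorem 3.2.** *Let $0<\gamma\le L$, $\kappa=L/\gamma$ and $\lambda_k\equiv\lambda$. There is a constant $A_j$, depending only on $j$, such that the following hold.*

*(i) Let $\lambda L\le\frac14\kappa^{-1/(2j-1)}$. For every $f\in\mathcal M(L,\gamma)$, IVSE($j$) and BR($j$) converge strongly to the unique solution $p$, and*
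$$\|z_k-p\|^2\le(1-\lambda\gamma/2)\|w_k-p\|^2.$$

*(ii) Let $A_j\kappa^{-1/(2j-1)}\le\lambda L\le1$. There is a two-player game on $C=\mathbb R^2\times\mathbb R^2$ with $f\in\mathcal M(L,\gamma)$ on which BR($j$), and IVSE($j$) with $h=\rho I$, satisfy $\|x_k\|\to\infty$ for all symmetric starting points with $\|x_1\|$ sufficiently large.*

*Proof.* (i) The hypothesis gives $8(\lambda L)^{2j}\le\lambda\gamma\le1/4$. By (3.3),
$$\|z-p\|^2\le\|w-p\|^2-\lambda\gamma(\|w-y\|^2+\|y-p\|^2)\le(1-\lambda\gamma/2)\|w-p\|^2.$$
The same computation applies with $z$ in place of $y$, so BR($j$) converges. For IVSE($j$), since $\sup\beta_k<1$ and $\rho<1$, there is $\chi<1$ such that
$$\|x_{k+1}-p\|\le\chi(\|x_k-p\|+2\epsilon_k)+\alpha_k\|h(p)-p\|.$$
Hence $x_k\to p$.

(ii) Put $\ell=\lambda L/L_0$, choose $\nu,\omega$ by (3.13), and let $f=(L/L_0)f_{\nu,\omega}$. This bifunction satisfies (B2) with constant $L$, and its diagonal gradient is $\gamma'$-monotone with
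$$\gamma'=Lt^4L_0^{-2j}(\lambda L)^{2j-1}.$$
We have $\gamma'\ge\gamma$ if we take $A_j=(L_0^{2j}t^{-4})^{1/(2j-1)}$. The iteration for $f$ with step size $\lambda$ is the iteration for $f_{\nu,\omega}$ with step size $\ell$. By (3.14), $\operatorname{Re}m>1$, and Lemma 3.3 applies. □

**Corollary 3.1.** *On $\mathcal M(L,\gamma)$, the method (1.3) with $\lambda L=\frac14\kappa^{-1/3}$ satisfies*
$$\|x_{k+1}-p\|^2\le(1-\tfrac18\kappa^{-4/3})\|x_k-p\|^2.$$
*Conversely, let $\lambda$ be a constant step size for which (1.3) converges to the solution from every starting point, for every $f\in\mathcal M(L,\gamma)$ on $C=H=\mathbb R^4$. Then for one such $f$,*
$$\|x_{k+1}-p\|\ge(1-A_2\kappa^{-4/3})\|x_k-p\|,\quad\forall k.$$

*Proof.* The first assertion is Theorem 3.2(i). For $f(x,y)=a\langle x,y-x\rangle$ with $\gamma\le a\le L$, the method reads $x_{k+1}=(1-\lambda a+\lambda^2a^2)x_k$. The case $a=L$ forces $\lambda L<1$. Theorem 3.2(ii) then forces $\lambda L<A_2\kappa^{-1/3}$. The case $a=\gamma$ gives the bound. □

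Finally, we return to $\gamma=0$. We balance the step sizes against the viscosity term, following the iterative regularization principle of Bakushinskii and Polyak [1].

**Theorem 3.3.** *(i) Let $f\in\mathcal M(L,0)$ and $EP(f,C)\ne\emptyset$. If*
$$\lambda_k^{2j}/\alpha_k\to0\quad\text{and}\quad\alpha_k/\lambda_k^2\to0,$$
*then IVSE($j$) converges strongly to the point $p=P_{EP(f,C)}h(p)$.*

*(ii) Let $\lambda_k=\lambda_1k^{-a}$ and $\alpha_k=O(k^{-b})$, where $0<2ja<b\le1$. There is a two-player game on $C=H=\ell^2\times\ell^2$, with $f\in\mathcal M(L_0/\lambda_1,0)$ and a unique equilibrium, on which IVSE($j$) with $h=\rho I$ and $\theta_k=\delta_k=0$ satisfies $\|x_k\|\to\infty$ for some starting point.*

*Proof.* (i) The point $p$ exists by Lemma 2.1 and the contraction principle. Put $r_k=\|w_k-y_k\|$ and $u_k=\beta_kw_k+(1-\beta_k)z_k$. We have $\lambda_k\to0$ and $\|y_k-p\|^2\le2r_k^2+2\|w_k-p\|^2$. By (3.3) and convexity, there is $c>0$ such that, for large $k$,

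$$\|u_k-p\|^2\le\big(1+16(\lambda_kL)^{2j}\big)\|w_k-p\|^2-2cr_k^2.\tag{3.15}$$

Since $\lambda_k^{2j}=o(\alpha_k)$, it follows that, for large $k$,
$$\|x_{k+1}-p\|\le\big(1-\tfrac12(1-\rho)\alpha_k\big)\|x_k-p\|+2\epsilon_k+\alpha_k\|h(p)-p\|.$$
Thus $\{x_k\}$ is bounded, and $\|w_k-p\|^2=\|x_k-p\|^2+o(\alpha_k)$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (3.15) give, for large $k$,
$$\begin{aligned}\|x_{k+1}-p\|^2&\le\alpha_k\rho\|w_k-p\|^2+(1-\alpha_k)\|u_k-p\|^2+2\alpha_k\langle h(p)-p,x_{k+1}-p\rangle\\&\le(1-(1-\rho)\alpha_k)\|x_k-p\|^2+\alpha_kb_k,\end{aligned}$$
where
$$b_k=2\langle h(p)-p,x_{k+1}-p\rangle-cr_k^2/\alpha_k+o(1).$$

By Lemma 2.2, it suffices to show that $\limsup b_k\le0$. Suppose that $b_k$ stays above a positive constant along a subsequence. Along it, $r_k^2=O(\alpha_k)=o(\lambda_k^2)$. Lemma 3.1 then gives $\|w_k-y_k^1\|/\lambda_k\to0$ and $x_{k+1}-y_k^1\to0$. Passing to a further subsequence, let $y_k^1\rightharpoonup x^*\in C$.

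For $x\in C$, monotonicity, (B2) and the optimality of $y_k^1$ give
$$\langle F(x),x-y_k^1\rangle\ge\langle F(y_k^1),x-y_k^1\rangle\ge-(L+1/\lambda_k)\|w_k-y_k^1\|\|x-y_k^1\|.$$
The right side tends to $0$, so $x^*\in EP(f,C)$ by Lemma 2.1. Along the subsequence we therefore have $\limsup b_k\le2\langle h(p)-p,x^*-p\rangle\le0$, a contradiction.

(ii) By rescaling $f$, we may assume that $\lambda_1=1$. Let $J^{(n)}$ be the cost (3.4) with the parameters (3.13) for $\ell=n^{-a}$, so that $\omega_n=t^3n^{-(j-1)a}$. On complex square-summable sequences, define
$$J(y,u)=\sum_nJ^{(n)}(y(n),u(n)).$$
The summands are uniformly $O(|y(n)|^2+|u(n)|^2)$ and have uniformly Lipschitz gradients. The resulting bifunction belongs to $\mathcal M(L_0,0)$, and its only equilibrium is $0$.

The programs separate by coordinates. On symmetric profiles, iteration $k$ multiplies coordinate $n$ by a number $Q_{k,n}$ with
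$$|Q_{k,n}|\ge(1-\alpha_k)\big(1+(1-\beta_k)(\operatorname{Re}m_{k,n}-1)\big),$$
where $m_{k,n}$ is the multiplier of $J^{(n)}$ at step size $\lambda_k$. Apply the first line of (3.14) for $\sqrt n\le k\le n$, and the second for $k<\sqrt n$. With positive constants $c,M$ independent of $n$,
$$\sum_{k\le n}\log|Q_{k,n}|\ge c\,\omega_n\sum_{\sqrt n\le k\le n}k^{-(j+1)a}-M\omega_n\sum_{k<\sqrt n}k^{-(j+1)a}-M\sum_{k\le n}\alpha_k.$$

Since $(j+1)a<1$, the first term has order $n^{1-2ja}$ and the second has smaller order. The third is $O(n^{1-b}\log n)$, which is also of smaller order. Starting from the symmetric profile $x_1(n)=1/n$, we obtain, for some $c'>0$ and all large $n$,
$$\|x_{n+1}\|\ge n^{-1}\exp(c'n^{1-2ja})\to\infty.\qquad\square$$

For $j=2$ and the choice $\alpha_k=1/(k+2)$ used in [7], the step sizes $\lambda_k=\lambda_1k^{-a}$ therefore give strong convergence for $1/4<a<1/2$. The number $1/4$ cannot be lowered.

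## 4. Examples

**Example 4.1.** The Nash–Cournot bifunction of [7, Example 4.2] is
$$\tilde f(x,y)=\langle Px+q^n(x+y),y-x\rangle,\qquad P=q(\mathbf 1\mathbf 1^T-I),$$
with $q>0$, $n\ge2$ and $C=[-5,5]^n$. It is the bifunction (1.2) for the costs $J_i=q^nx_i^2+qx_i\sum_{l\ne i}x_l$.

If $x\in C\setminus\{0\}$ and $\sum x_i=0$, then
$$\tilde f(x,-x)=\tilde f(-x,x)=2q\|x\|^2>0.$$
So $\tilde f$ is not pseudomonotone on $C$. On the other hand, $G(x,y)=Px+2q^ny$. If $2q^{n-1}>1$, then $\tilde f\in\mathcal M(L,2q^n-q)$ with $L=\max\{(n-1)q,2q^n\}$. In this range, Theorems 3.2(i) and 3.3(i) apply to $\tilde f$.

**Example 4.2.** Divergence is not confined to symmetric profiles. Fix $j\ge2$ and any $\lambda>0$, and take the strongly monotone game (3.4) on $C=H$ with $\nu=t^2$ and $\omega=t^3$. We show that, for small $t$, BR($j$) diverges geometrically from an open cone.

The iteration map $S:w\mapsto z$ satisfies $S(cw)=cS(w)$ for $c\in\mathbb C$. It is smooth near $(1,1)$ by the implicit function theorem. Write
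$$S(1+\sigma,1-\sigma)=(U(\sigma)+V(\sigma),\,U(\sigma)-V(\sigma)).$$
Then $V(0)=0$, and (3.6) gives $|U(0)|=|m|>1$ for small $t$.

Consider the points $(y^{l-1},y^l)$ of (3.5) with $w=1$. As $t\to0$, the arguments of $\varphi$, divided by $\nu$, tend to $(\zeta,\zeta)$. Since $\nabla^2\varphi$ is homogeneous of degree zero, (3.7) shows that $\partial_yg\to D$ and $\partial_ug\to-D$ at these points.

By symmetry, the derivative of the $l$-th round in the direction $(\sigma,-\sigma)$ has the form $(\sigma_l,-\sigma_l)$. In the limit $t\to0$ it satisfies
$$\sigma_0=\sigma,\qquad\sigma_l=(I-K)\sigma-K\sigma_{l-1}.$$
On an eigenvector of the symmetric operator $K$, with eigenvalue $r\in(0,1)$, this gives $\sigma_l=\chi_l\sigma$, where $\chi_1=1-2r$ and $\chi_l=1-r-r\chi_{l-1}$. By induction, $|\chi_l|<1$ for $l\ge1$. Hence $\|V'(0)\|<1$ for small $t$.

For such $t$, there are $r_0>0$ and $m_0>1$ such that $|V(\sigma)|\le|\sigma|$ and $|U(\sigma)|\ge m_0$ whenever $|\sigma|<r_0$. The open cone $\{|x_1-x_2|<r_0|x_1+x_2|\}$ is therefore invariant under $S$. In it, each iteration multiplies $|x_1+x_2|$ by at least $m_0$.

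## 5. Conclusions

Pseudomonotonicity of the bifunction in [7] cannot be replaced by monotonicity of the underlying game. No fixed number of additional best responses with the same center removes this obstruction. For smooth problems, convergence is recovered by reducing the step size. For the original two-program algorithm, the critical order is $\lambda L\asymp\kappa^{-1/3}$ under strong monotonicity, and $\lambda_k\asymp\alpha_k^{1/4}$ for power sequences under monotonicity in Hilbert space. These lower bounds concern IVSE($j$) and BR($j$), and do not apply to methods with a forward correction such as the one in [4]. The best constants in Theorem 3.2 and the boundary case $2ja=b$ in Theorem 3.3 remain open.

## Appendix

*Proof of Lemma 3.1.* A point $y^l\in S$ solves its program over a closed convex set $S$ if and only if

$$\langle\lambda G(y^{l-1},y^l)+y^l-w,\,x-y^l\rangle\ge0,\quad\forall x\in S.\tag{A.1}$$

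For $l=j-1$ and $S=C$, this says that $n\in N_C(y)$, so $C\subset T$. By the definition of $T$, the point $y=y^{j-1}$ also satisfies (A.1) with $S=T$. Thus any two consecutive points $y^l,y^{l+1}$ with $l\ge1$ satisfy (A.1) on a common set.

Put $d=y^{l+1}-y^l$. Adding the two inequalities and using the monotonicity of $G(y^l,\cdot)$, we obtain
$$\begin{aligned}\|d\|^2&\le\lambda\langle G(y^{l-1},y^l)-G(y^l,y^{l+1}),d\rangle\\&\le\lambda\langle G(y^{l-1},y^l)-G(y^l,y^l),d\rangle\le s\|y^l-y^{l-1}\|\|d\|.\end{aligned}$$
This proves (3.2).

Let $s\le1/4$. Summing (3.2) gives $\|y^l-y^1\|\le\frac13\|w-y^1\|$. Hence, for $1\le l\le j$,

$$\|w-y^1\|\le2\|w-y^l\|,\qquad\|y-z\|\le2s^{j-1}\|w-y^l\|\le\tfrac12\|w-y^l\|.\tag{A.2}$$

The optimality of $z$ over $T$ gives $w-z=\lambda G(y,z)+cn$ for some $c\ge0$. Since $y\in C$ and $p\in EP(f,C)$, we have $\langle n,y-p\rangle\ge0$ and $\langle F(y),y-p\rangle\ge\gamma\|y-p\|^2$. By (B2) and (A.2),
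$$\langle w-z,y-p\rangle\ge\lambda\gamma\|y-p\|^2-2s^j\|w-y\|\|y-p\|.$$
Insert this into the identity
$$\|z-p\|^2=\|w-p\|^2-\|w-y\|^2+\|y-z\|^2-2\langle w-z,y-p\rangle.$$
Then (3.3) follows from $\|y-z\|^2\le\frac14\|w-y\|^2$ and
$$4s^j\|w-y\|\|y-p\|\le\tfrac12\|w-y\|^2+8s^{2j}\|y-p\|^2.$$

If Step 4 is carried out over $C$, then $z\in C$ and $w-z-\lambda G(y,z)\in N_C(z)$. Comparing $G(y,z)$ with $F(z)$ and using (A.2) with $l=j$, we get
$$\langle w-z,z-p\rangle\ge\lambda\gamma\|z-p\|^2-2s^j\|w-z\|\|z-p\|.$$
The identity $\|z-p\|^2=\|w-p\|^2-\|w-z\|^2-2\langle w-z,z-p\rangle$ then gives (3.3) with $z$ in place of $y$. □
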